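# Limits of the occlusion process: unbiased estimators from one stationary chain can learn control variates only on atoms

Claude

*Autonomous unpublished manuscript*

## Abstract

The occlusion process of Hird and Maire combines a stationary Markov chain with independent samples from the target restricted to the regions of a partition. Its authors ask for the minimum variance unbiased estimator based on such data. We determine the best attainable asymptotic variances when the restricted targets are known, while the region weights and the geometrically ergodic Metropolis-type kernel are not. An exactly unbiased estimator can tune a control variate to the kernel on the atoms of the target, and nowhere else.

Suppose that the regional means of the integrand are not all equal. Then an asymptotically minimum variance unbiased estimator exists if and only if the target is purely atomic. If the target has no atoms, an unbiased estimator that asymptotically beats the ergodic average at one kernel loses to it by an unbounded factor over positive kernels. For such targets, over kernels with nontrivial spectrum in $[0,\lambda]$, the smallest worst-case ratio to the optimal asymptotic variance is exactly $1/(1-\lambda^2)$. Rao–Blackwellised full occlusion attains it.

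## 1 Introduction

A Markov chain Monte Carlo (MCMC) estimate of $P(f)$ is usually the average of $f$ along a $P$-invariant chain. The occlusion process [Hird and Maire, 2024] partitions the state space and replaces some states of the chain by independent draws from $P$ restricted to the same region. In equilibrium the resulting estimator is exactly unbiased. Its authors ask whether it can increase the variance for a nontrivial partition, and when it reduces the variance for a positive kernel. They also ask which unbiased estimator based on the chain and the regional samples has minimum variance (their Open Question 3 and Section 6.2).

We study these questions with unlimited regional samples, so that the restricted targets $P_1,\dots,P_R$ are known. Any function $h$ with mean zero under every $P_i$ is then a control variate. The best $h$ depends on the kernel, and it is natural to learn it from the chain. With independent samples this can be done without bias, by fitting $h$ on one part of the data and using it on another. Along a chain the two parts are dependent, and a small bias appears.

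We show that on an atomless space this bias cannot be removed while keeping the benefit of the learning. Every unbiased estimator is asymptotically no better than one *fixed* control variate, at all kernels in our class simultaneously. On atoms the bias can be removed exactly. Theorem 8 combines these two facts into matching bounds for targets with arbitrary atomic and atomless parts.

Efficient estimation for Markov chains is the closest earlier work. Kessler et al. [2001] obtain and attain the efficiency bound when the invariant law is parametric and the kernel is unknown, including the reversible case; see also Müller et al. [2001] and Penev et al. [2004]. Our benchmark $\sigma_*^2$ is a bound of this kind, and we claim no novelty for it. Those papers do not require exact unbiasedness. We find the larger bound that this requirement imposes. That conditioning can increase an MCMC variance is also known [Liu et al., 1994, Geyer, 1995]. Our lower bounds apply to every unbiased use of the regional samples.

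Unbiasedness over a large family is known to restrict the form of an estimator [Hoeffding, 1977]. In linear regression it can force linearity [Pötscher and Preinerstorfer, 2022, Portnoy, 2022, Lei and Wooldridge, 2022]. There are two differences from the regression results. Firstly, they concern families defined by moment conditions, whereas the path laws of Markov chains do not form a convex family. Secondly, useful nonlinear unbiased estimators do exist here when the target has atoms.

Our proofs borrow three classical ideas. These are the replacement of a density by a finely divided set [Dvoretzky et al., 1951], tilting followed by the Cramér–Rao inequality, as in Hansen [2022], and the re-rooting of loops [Lawler and Limic, 2010, Ch. 9].

### 1.1 Notation

Let $\mathsf X$ be a standard Borel space with a measurable partition $\mathsf X_1,\dots,\mathsf X_R$, and fix a probability measure $P_i$ on each $\mathsf X_i$. The possible targets are
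$$\mathcal P:=\Big\{\sum_i w_iP_i: w\in W\Big\},$$
where $W$ is a nonempty relatively open set of strictly positive probability vectors. All targets share the same space $L^2$ and the same set of atoms $\mathsf A:=\{x:P(\{x\})>0\}$. Inner products refer to the target $P$ under discussion. We write $\psi_0:=\psi-P(\psi)$, and $L_0^2(P)$ for the centred functions.

Fix $f\in L^2$. The *resolution* of $\psi$ is $\Pi\psi:=\sum_iP_i(\psi)1_{\mathsf X_i}$, written $\overrightarrow P\psi$ by Hird and Maire. Define
$$\Phi:=\{\varphi\in L^2:\Pi\varphi=\Pi f\},\qquad H:=\{h\in L^2:\Pi h=0,\ h=0\text{ off }\mathsf A\}.$$
Thus $\Phi$ consists of $f$ plus control variates, and $H$ consists of the control variates supported on atoms.

A kernel is of *Metropolis type* for a probability measure $\pi$ if
$$K(x\to dy)=k(x,y)\pi(dy)+r(x)\delta_x(dy)$$
with $k,r\ge0$ and $k$ symmetric. This includes Metropolis–Hastings kernels whose target and proposals have densities with respect to a common measure. It also includes all reversible kernels on the support of a discrete target. We use $P$ also for the kernel that samples independently from $P$.

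Let $\mathcal K(P)$ be the set of Metropolis-type kernels for $P$ whose norm $\|K\|_0$ on $L_0^2(P)$ is less than one. For $\lambda\in(0,1)$, let $\mathcal K_\lambda(P)$ be the subset with spectrum on $L_0^2(P)$ in $[0,\lambda]$. Chains $X_1,\dots,X_n$ are stationary unless stated otherwise, and $\bar\psi_n:=n^{-1}\sum_t\psi(X_t)$. For $K\in\mathcal K(P)$ define, on $L_0^2(P)$,
$$M:=(I+K)(I-K)^{-1},\qquad J_n:=I+(n-1)M^{-1}.$$
The asymptotic variance of $\bar\psi_n$ is $\sigma_K^2(\psi):=\langle\psi_0,M\psi_0\rangle$.

### 1.2 Paper Structure

Section 2 defines the estimators and finds the smallest variance at a single kernel. Section 3 determines what one estimator can achieve at all kernels together. Section 4 gives the consequences for occlusion, and Section 5 discusses their scope. Proofs are in Appendix A.

## 2 Unbiased estimators

### 2.1 The model

**Definition 1.** An *estimator* $\hat\mu_n$ is a real random variable whose conditional law given $(X_1,\dots,X_n)$ is a fixed probability kernel. This conditional law may depend on $f$, $W$ and $P_1,\dots,P_R$, but not on $w$ or $K$. The estimator is *unbiased* if, for some $\lambda\in(0,1)$, it has finite variance and mean $P(f)$ for all $P\in\mathcal P$ and $K\in\mathcal K_\lambda(P)$.

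The definition allows any number of draws from the $P_i$ and any further randomisation. It asks for unbiasedness only on positive kernels, which may be arbitrarily close to independent sampling. This already implies more.

**Lemma 2.** *An unbiased estimator has finite variance and mean $P(f)$ under every Metropolis-type kernel for every $P\in\mathcal P$.*

The proof is in Section A.1.1. Write $T(x_1,\dots,x_n)$ for the conditional mean of $\hat\mu_n$ given the path, set to zero where it does not exist. We call
$$\varphi(x):=T(x,\dots,x)$$
the *diagonal* of the estimator. Lemma 2 with $K=I$ gives $\varphi\in L^2$ and $P(\varphi)=P(f)$ for all $P\in\mathcal P$. Hence $\varphi\in\Phi$.

For example, let $\alpha(x)$ be the occlusion probability in the region containing $x$. The occluded estimator has diagonal $f_\alpha:=(1-\alpha)f+\alpha\Pi f$, and its conditional mean is the ergodic average of $f_\alpha$.

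### 2.2 The smallest variance at a given kernel

**Proposition 3.** *Fix $P\in\mathcal P$ and $K\in\mathcal K(P)$. The smallest variance at $(P,K)$ of an unbiased estimator is $\min_{\psi\in\Phi}\langle\psi_0,J_n^{-1}\psi_0\rangle$. Multiplied by $n$, it converges to*
$$\sigma_*^2(K):=\min_{\psi\in\Phi}\sigma_K^2(\psi).$$

See Section A.1.2 for the proof. The minimiser depends on $K$, and occlusion need not move towards it.

**Example 4.** Let $P$ be uniform on $\{-1,1\}^2$, with regions given by the first coordinate. Let $E_\pm$ be conditional expectation given $x_1\pm x_2$, and put $K_\pm:=(1-\lambda)P+\lambda E_\pm\in\mathcal K_\lambda(P)$. Take $f=x_1-x_2$, so that $\Pi f=x_1$.

We have $K_+f=0$ and $\langle x_1,K_+^jx_1\rangle=\lambda^j/2$ for $j\ge1$. Under $K_+$ the ergodic average therefore has variance $2/n$. The fully occluded estimator has variance
$$\frac1n\operatorname{Var}_P(f-\Pi f)+\operatorname{Var}\big(\overline{\Pi f}_n\big)=\frac2n+\frac1n\sum_{j=1}^{n-1}\Big(1-\frac jn\Big)\lambda^j .$$
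This is larger for every $n\ge2$, which answers Open Question 3 of Hird and Maire [2024] with a positive kernel.

The example also corrects their Lemma 4, which asserts that $\operatorname{Var}(\overline{\Pi f}_n)\le\operatorname{Var}(\bar f_n)$. Here that inequality fails for $\lambda>1/2$ and large $n$. Its proof treats conditioning on the whole sequence of regions as conditioning on the current region. The proof of their Proposition 7 uses the same step. We rely on neither statement.

## 3 The attainable variances

### 3.1 The lower bound

Definition 1 says nothing directly about chains whose invariant law lies outside $\mathcal P$. Nevertheless, it fixes the mean of the estimator on many such chains.

**Theorem 5.** *Let $\hat\mu_n$ be unbiased, with conditional mean $T$ and diagonal $\varphi$. Let $\pi$ be a probability measure whose density with respect to some $P\in\mathcal P$ is bounded, bounded away from zero, and constant on $\mathsf A$. Then, for every Metropolis-type kernel $K$ for $\pi$,*
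$$\mathbb E_{\pi,K}[T]=\pi(\varphi).$$

The proof, in Section A.2.1, chooses a finely divided set $B$ such that $P$ restricted to $B$ approximates $\pi$. A $P$-invariant chain can imitate $K$ on $B$ and stand still elsewhere. The estimator must be unbiased for this chain, and the contribution from outside $B$ involves only the diagonal. Atoms cannot be divided, which explains the condition on $\mathsf A$.

The mean in Theorem 5 does not depend on $K$. Differentiating it gives a variance bound with the same $\varphi$ at every kernel.

**Theorem 6.** *If $\hat\mu_n$ is unbiased with diagonal $\varphi$, then for every $P\in\mathcal P$ and $K\in\mathcal K(P)$,*
$$\operatorname{Var}(\hat\mu_n)\ge\min_{h\in H}\big\langle\varphi_0+h,J_n^{-1}(\varphi_0+h)\big\rangle .$$

The proof is in Section A.2.2.

### 3.2 Learning on atoms

Theorem 6 leaves room to tune $h\in H$ to the kernel. To do so without bias, we train on a loop of the chain.

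Let $F\subseteq\mathsf A$ be finite and nonempty, and let $h\in H$ vanish off $F$. Let $\tau$ be the first time the chain is in $F$. For $1\le\ell<n$ define
$$D_\ell:=\{\tau+\ell\le n,\ X_{\tau+\ell}=X_\tau\},\qquad \gamma:=(X_\tau,\dots,X_{\tau+\ell-1}),$$
and let $N_x(\gamma)$ count the occurrences of $x$ in $\gamma$.

**Proposition 7.** *Let $G:\mathsf X^\ell\to\mathbb R$ be bounded, measurable and invariant under cyclic shifts. Suppose that $G$ vanishes unless every point of $F$ occurs in its argument. Then*
$$Z_{n,\ell}:=1_{D_\ell}\,\frac{\ell\,G(\gamma)}{N_{X_\tau}(\gamma)}\cdot\frac1n\sum_{t=\tau+\ell}^nh(X_t)\tag{1}$$
*has mean zero for every $P\in\mathcal P$ and every $P$-invariant kernel.*

Here $G(\gamma)$ is a fitted coefficient. After division by $N_{X_\tau}(\gamma)$, its expected contribution does not depend on where the loop starts. Section A.2.3 gives the details.

### 3.3 The characterisation

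For a sequence $\hat\mu=(\hat\mu_n)$ of unbiased estimators, write $V_K(\hat\mu):=\limsup_n n\operatorname{Var}(\hat\mu_n)$.

**Theorem 8.**

1. *For every sequence $\hat\mu$ of unbiased estimators there is one $\varphi\in\Phi$ such that*
$$V_K(\hat\mu)\ge\min_{h\in H}\sigma_K^2(\varphi+h)\quad\text{for all }P\in\mathcal P,\ K\in\mathcal K(P).$$
2. *For every $\varphi\in\Phi$ there is a sequence of unbiased estimators such that*
$$\lim_n n\operatorname{Var}(\hat\mu_n)=\min_{h\in H}\sigma_K^2(\varphi+h)\quad\text{for all }P\in\mathcal P,\ K\in\mathcal K(P).$$

The two parts are proved in Sections A.2.4 and A.2.5.

## 4 Consequences for the occlusion process

If $\Pi f$ is constant, the $P_i$ already determine $P(f)$. The results below cover the remaining case.

### 4.1 Existence of a best estimator

**Corollary 9.** *Suppose that $\Pi f$ is not constant. There is a sequence of unbiased estimators with $V_K(\hat\mu)=\sigma_*^2(K)$ for all $P\in\mathcal P$ and $K\in\mathcal K(P)$ if and only if the targets are purely atomic.*

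For a proof, see Section A.3.1.

### 4.2 Variance dominance

**Corollary 10.** *Suppose that $\mathsf A=\varnothing$ and that $\Pi f$ is not constant. Let $\hat\mu$ be a sequence of unbiased estimators with $V_{K'}(\hat\mu)<\sigma_{K'}^2(f)$ for some $P'\in\mathcal P$ and $K'\in\mathcal K(P')$. Then for each $P\in\mathcal P$ there is $c>0$ such that, for every $\lambda\in(0,1)$, some $K\in\mathcal K_\lambda(P)$ satisfies*
$$\sigma_K^2(f)=\operatorname{Var}_P(f),\qquad V_K(\hat\mu)\ge\frac c{1-\lambda}.$$

The proof is in Section A.3.2. It gives the same conclusion for the occluded estimator with fixed $\alpha$ whenever $f_\alpha\ne f$. Proposition 5 of Hird and Maire [2024] shows that full occlusion does no harm for positive kernels if $f=\Pi f$ or if $\Pi f$ is constant. For an atomless target these are therefore the only cases in which it does no harm for all positive kernels.

### 4.3 The cost of unbiasedness

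**Theorem 11.** *Suppose that $\mathsf A=\varnothing$ and that $\Pi f$ is not constant. For every $P\in\mathcal P$ and $\lambda\in(0,1)$,*
$$\min_{\hat\mu}\ \sup_{K\in\mathcal K_\lambda(P)}\frac{V_K(\hat\mu)}{\sigma_*^2(K)}=\frac1{1-\lambda^2},$$
*where the minimum is over sequences of unbiased estimators. It is attained by $\overline{\Pi f}_n$.*

The proof is in Section A.3.3. The estimator $\overline{\Pi f}_n$ is the conditional mean of the fully occluded estimator given the chain. Replacing each $P_i(f)$ by the mean of $m_i$ independent regional samples keeps it unbiased and adds at most $\sum_i\operatorname{Var}_{P_i}(f)/m_i$ to its variance. So the bound is also attained from samples alone when every $m_i/n\to\infty$.

**Example 12.** Return to Example 4. We have $\sigma^2_{K_\pm}(x_1\mp\lambda x_2)=1+\lambda$. By Theorem 8, one sequence of unbiased estimators has asymptotic variance at most $1+\lambda$ under both $K_+$ and $K_-$.

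Now append a coordinate that is uniform on $[0,1]$ and is refreshed independently at every step of both chains. The space becomes atomless. Each $\varphi\in\Phi$ has $\langle\varphi,x_1\rangle=1$. Writing $a=\langle\varphi,x_2\rangle$, we get
$$\sigma_{K_\pm}^2(\varphi)=\|\varphi\|^2+\frac{2\lambda}{1-\lambda}\|E_\pm\varphi\|^2\ge1+\frac{\lambda}{1-\lambda}(1\pm a)^2 .$$
Hence every sequence of unbiased estimators on the enlarged space has $V_K\ge1/(1-\lambda)$ for one of the two kernels. The earlier estimator can still be computed by ignoring the new coordinate. It is now biased for some other kernels, under which the first two coordinates are not a Markov chain.

## 5 Discussion

### 5.1 Summary

Within the model of Definition 1, Theorem 8 determines how far occlusion can be improved without giving up exact unbiasedness. For a purely atomic target, one estimator attains the optimal asymptotic variance at every kernel in the class. For an atomless target, nothing improves on the family of fixed control variates. If the resolution is not constant, the average of the resolution is then optimal in the sense of Theorem 11.

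### 5.2 Extensions

The lower bounds concern one stationary run of fixed length, used together with regional samples. They do not cover estimators that evaluate the target density or $K\psi$ [Dellaportas and Kontoyiannis, 2012]. Nor do they cover several runs, or couplings and random stopping times [Glynn and Rhee, 2014].

The lower bounds remain valid when only finitely many regional samples are available. The construction in Theorem 8, however, uses the $P_i$ exactly and comes with no rate. We have not determined the sharp constants when the number of regional samples is proportional to $n$.

## Appendix A: Proofs

We use two standard facts.

**Fact 13** (Lyapunov's theorem; Dvoretzky et al., 1951). *Let $\nu$ be a finite atomless measure and let $g_1,\dots,g_d\in L^1(\nu)$. Let $p_1,\dots,p_m\ge0$ be measurable with sum one. There is a measurable partition $B_1,\dots,B_m$ with $\int_{B_j}g_l\,d\nu=\int p_jg_l\,d\nu$ for all $j,l$.*

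**Fact 14.** *Let $J$ be a bounded, positive, self-adjoint operator on $L_0^2(P)$ with bounded inverse. For a closed subspace $L$ and $\psi\in L_0^2(P)$,*
$$\min_{h\in L}\langle\psi+h,J^{-1}(\psi+h)\rangle=\sup_{v\in L_0^2(P),\,v\perp L}\{2\langle\psi,v\rangle-\langle v,Jv\rangle\}.$$

Completing the square gives "$\ge$". At the minimiser $h$, the function $v=J^{-1}(\psi+h)$ is orthogonal to $L$ and gives equality.

Note also that $v\perp H$ if and only if $v$ is constant on each $\mathsf A\cap\mathsf X_i$. Sufficiency follows from $P_i(h)=0$. For necessity, test against $1_{\{x\}}/P(\{x\})-1_{\{y\}}/P(\{y\})$ for atoms $x,y$ in one region.

### A.1 Proofs for Section 2

#### A.1.1 Proof of Lemma 2

Let $K$ be of Metropolis type for $P$, and put $K_{a,b}:=aK+bI+(1-a-b)P$. If $0<a<b$ and $a+b<\lambda$, this kernel is of Metropolis type and has spectrum in $[b-a,b+a]$ on $L_0^2(P)$. So it lies in $\mathcal K_\lambda(P)$.

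Its path law is a finite mixture of the laws obtained by using one of $K$, $I$ or $P$ at each step. The mixture weights are positive and polynomial in $(a,b)$. Thus $\hat\mu_n$ is square integrable under each component, and its mean is a polynomial in $(a,b)$. This polynomial equals $P(f)$ on an open set, and hence at $(1,0)$. ∎

#### A.1.2 Proof of Proposition 3

The lower bound follows from Theorem 6, whose proof does not use this proposition, since $\varphi+H\subseteq\Phi$.

For attainment, let $\psi$ be the minimiser, and put $v:=J_n^{-1}\psi_0$ and $u:=(I+K)^{-1}v$. Define
$$S:=v(X_1)+\sum_{t=1}^{n-1}\big(u(X_{t+1})-Ku(X_t)\big).\tag{2}$$
Under $(P,K)$ the terms are martingale differences, so
$$\mathbb E S=0,\qquad\mathbb ES^2=\|v\|^2+(n-1)\langle u,(I-K^2)u\rangle=\langle v,J_nv\rangle.\tag{3}$$
Hence $P(f)+S$ has the stated variance.

Now regard $P(f)$, $v$, $u$ and $Ku$ as fixed. Under any stationary chain with target $P'\in\mathcal P$, the statistic $P(f)+S$ has finite variance and mean
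$$P(f)+P'(J_nv)=P'(\psi)=P'(f).$$
It is therefore unbiased. The limit holds because $nJ_n^{-1}\to M$ in norm and $M$ is bounded below. ∎

### A.2 Proofs for Section 3

#### A.2.1 Proof of Theorem 5

For a composition $\mathbf n=(n_1,\dots,n_\ell)$ of $n$, let $T_{\mathbf n}(z_1,\dots,z_\ell)$ be the value of $T$ on the path consisting of $n_1$ copies of $z_1$, then $n_2$ copies of $z_2$, and so on. Lemma 2 applied to $(I+P)/2$ shows that $T_{\mathbf n}\in L^1(P^{\otimes\ell})$.

For bounded $p\ge0$ and bounded symmetric $k\ge0$, put $r_p(x):=1-\int k(x,y)p(y)P(dy)$ and
$$\Psi(p,k):=\sum_{\mathbf n}\int T_{\mathbf n}(z)\prod_{j=1}^{\ell-1}k(z_j,z_{j+1})\prod_{j=1}^\ell r_p(z_j)^{n_j-1}p(z_j)\,P^{\otimes\ell}(dz).\tag{4}$$
Suppose that $r_p\ge0$ and $P(p)>0$. Then $\Psi(p,k)/P(p)$ is the mean of $T$ for the chain with initial law $pP/P(p)$ and kernel
$$k(x,y)p(y)P(dy)+r_p(x)\delta_x(dy).\tag{5}$$
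This follows by expanding each transition into its two terms. We show in stages that
$$\Psi(p,k)=P(p\varphi).\tag{6}$$

*Step 1: $p=1_B$ and $k\le1$.* Consider the Metropolis-type kernel for $P$ with density $1_B(x)k(x,y)1_B(y)$. Started in $B$ it follows (5), and started outside $B$ it never moves. By Lemma 2,
$$\Psi(1_B,k)+P(1_{B^c}\varphi)=P(f)=P(\varphi),$$
which is (6).

*Step 2: $0\le p\le1$, $p=1$ on $\mathsf A$, and $k\le1$.* Take a refining sequence of finite partitions generating the Borel $\sigma$-algebra. By Fact 13 on $\mathsf X\setminus\mathsf A$, there are sets $B_m\supseteq\mathsf A$ with $P(B_m\cap C)=P(p1_C)$ for every cell $C$ of the $m$th partition. Hence $1_{B_m}\to p$ weak* in $L^\infty(P)$.

It follows that $r_{1_{B_m}}\to r_p$ pointwise and boundedly. Also $\prod_j1_{B_m}(z_j)\to\prod_jp(z_j)$ weak* in $L^\infty(P^{\otimes\ell})$, because product functions span a dense subspace of $L^1(P^{\otimes\ell})$. The product of the remaining factors in each term of (4) converges in $L^1$, by dominated convergence. Thus $\Psi(1_{B_m},k)\to\Psi(p,k)$. Since $P(1_{B_m}\varphi)\to P(p\varphi)$, we obtain (6).

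*Step 3: $p$ and $k$ bounded, and $p=1$ on $\mathsf A$.* Replace $p$ by $1_{\mathsf A}+sp1_{\mathsf A^c}$ and $k$ by $tk$. Both sides of (6) are polynomials in $(s,t)$. They agree for all small positive $s,t$ by Step 2, so they agree at $(1,1)$.

*Step 4: general $K$.* Write $\pi=pP/P(p)$, where $p=1$ on $\mathsf A$ and $\delta\le p\le1/\delta$ for some $\delta>0$. Write $K$ in the form (5), with $k$ possibly unbounded.

The density $\delta k/2$ defines a Metropolis-type kernel for $P$ with holding term at least $1/2$. By Lemma 2, $T$ is integrable under this kernel. Hence $|T_{\mathbf n}(z)|\prod_jk(z_j,z_{j+1})$ is integrable for every $\mathbf n$.

Apply Step 3 to $\min(k,m)$. The corresponding holding terms lie in $[0,1]$ and converge pointwise as $m\to\infty$. Dominated convergence gives (6) for $k$. Dividing by $P(p)$ completes the proof. ∎

#### A.2.2 Proof of Theorem 6

Let $v$ be bounded, centred and orthogonal to $H$. For $\eta\in(0,1)$ put
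$$K_\eta:=(1-\eta)K+\eta P,\qquad u:=\sum_{j\ge0}(\eta-1)^jK^jv.$$
Then $u$ is bounded and centred, and $(I+K_\eta)u=v$ pointwise. For small $|\epsilon|$ define
$$\pi_\epsilon:=(1+\epsilon v)P,\qquad K_{\eta,\epsilon}(x\to dy):=\frac{1+\epsilon u(x)+\epsilon u(y)}{1+\epsilon v(x)}K_\eta(x\to dy).$$
This is a Markov kernel. If $k_\eta$ is the density of $K_\eta$, then the density of $K_{\eta,\epsilon}$ with respect to $\pi_\epsilon$ is
$$\frac{(1+\epsilon u(x)+\epsilon u(y))\,k_\eta(x,y)}{(1+\epsilon v(x))(1+\epsilon v(y))},$$
which is symmetric. So $K_{\eta,\epsilon}$ is of Metropolis type for $\pi_\epsilon$.

Let $v_i$ be the value of $v$ on $\mathsf A\cap\mathsf X_i$, or zero if that set is empty. For small $|\epsilon|$, the weights proportional to $w_i(1+\epsilon v_i)$ lie in $W$. The density of $\pi_\epsilon$ with respect to the corresponding target is constant on $\mathsf A$. Theorem 5 therefore gives
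$$\mathbb E_{P,K_\eta}\Big[T\,(1+\epsilon v(X_1))\prod_{t=1}^{n-1}\frac{1+\epsilon u(X_t)+\epsilon u(X_{t+1})}{1+\epsilon v(X_t)}\Big]=P(\varphi)+\epsilon\langle\varphi,v\rangle.$$

The likelihood ratio has a uniformly bounded derivative near $\epsilon=0$. Differentiating gives $\mathbb E_{P,K_\eta}[TS]=\langle\varphi,v\rangle$, where $S$ is (2) with $K_\eta$ in place of $K$. By (3) and $\operatorname{Var}(T-S)\ge0$,
$$\operatorname{Var}_{P,K_\eta}(T)\ge2\langle\varphi,v\rangle-\langle v,J_n(K_\eta)v\rangle.$$

As in Section A.1.1, the left side is a polynomial in $\eta$. Also $J_n(K_\eta)\to J_n(K)$ in norm as $\eta\to0$, since $\|K\|_0<1$. Hence, under $(P,K)$,
$$\operatorname{Var}(\hat\mu_n)\ge\operatorname{Var}(T)\ge2\langle\varphi,v\rangle-\langle v,J_nv\rangle.\tag{7}$$
Truncation and centring preserve constancy on each $\mathsf A\cap\mathsf X_i$. So (7) extends to every $v\in L_0^2(P)$ orthogonal to $H$. Fact 14 completes the proof. ∎

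#### A.2.3 Proof of Proposition 7

Let $\xi_0,\xi_1,\dots$ be the chain started at $x$, and put
$$\Lambda_x(G'):=\mathbb E_x\big[G'(\xi_0,\dots,\xi_{\ell-1})1\{\xi_\ell=x\}\big].$$
Let $G'$ be bounded and invariant under cyclic shifts, let $x\ne y$ lie in $F$, and let $1\le t<\ell$. Then
$$\mathbb E_x\big[G'\,1\{\xi_t=y,\ \xi_\ell=x\}\big]=\mathbb E_y\big[G'\,1\{\xi_{\ell-t}=x,\ \xi_\ell=y\}\big].$$
Indeed, by the Markov property both sides integrate $G'$ over a path from $x$ to $y$ of length $t$ and a path from $y$ to $x$ of length $\ell-t$. The two concatenations differ by a cyclic shift.

Summing over $t$ gives $\Lambda_x(G'N_y)=\Lambda_y(G'N_x)$. Take $G'=G/(N_xN_y)$, with $0/0=0$. It follows that $\Lambda_x(G/N_x)$ has the same value $\theta$ for all $x\in F$.

Now use the Markov property at $\tau$ and at $\tau+\ell$:
$$\mathbb EZ_{n,\ell}=\frac{\ell\theta}n\sum_{t=1}^{n-\ell}\sum_{x\in F}\mathbb P(\tau=t,X_t=x)\,\mathbb E_x\sum_{j=0}^{n-\ell-t}h(\xi_j).$$
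Since $h(X_t)=0$ for $t<\tau$, the double sum equals $\mathbb E\sum_{t=1}^{n-\ell}h(X_t)=(n-\ell)P(h)=0$. ∎

#### A.2.4 Proof of Theorem 8, part 1

If $V_K(\hat\mu)$ is always infinite, take $\varphi=f$. Otherwise, let $\varphi_n$ be the diagonal of $\hat\mu_n$. Form $\psi_n$ by replacing $\varphi_n$, on each nonempty $\mathsf A\cap\mathsf X_i$, by its $P_i$-average over that set. Then $\psi_n-\varphi_n\in H$, and $\psi_n\perp H$ under every target.

Choose a pair $(P,K)$ with $V_K(\hat\mu)<\infty$. Since $nJ_n^{-1}\ge\frac12(1-\|K\|_0)I$, Theorem 6 gives
$$n\operatorname{Var}(\hat\mu_n)\ge\tfrac12(1-\|K\|_0)\,\|\psi_n-P(f)\|^2.$$
Thus $(\psi_n)$ is bounded in $L^2$. A subsequence converges weakly to some $\varphi$, which lies in the closed affine space $\Phi$.

Now take any pair $(P,K)$ and any $v\in L_0^2(P)$ orthogonal to $H$. Applying (7) to $v/n$ gives
$$n\operatorname{Var}(\hat\mu_n)\ge2\langle\psi_n,v\rangle-n^{-1}\langle v,J_nv\rangle.$$
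Along the subsequence, the right side tends to $2\langle\varphi,v\rangle-\langle v,M^{-1}v\rangle$. Take the supremum over $v$ and use Fact 14. ∎

#### A.2.5 Proof of Theorem 8, part 2

For an integer $b\ge2$, let $\mathcal C_b$ be the set of pairs $P\in\mathcal P$, $K\in\mathcal K(P)$ with $\min_iw_i\ge1/b$ and $\|K\|_0\le1-1/b$. Let $\nu_K$ be the law of $(X_1,\dots,X_b)$. We first learn a single coefficient.

**Lemma 15.** *Let $h\in H$ vanish off a finite nonempty set $F\subseteq\mathsf A$. Let $C(\nu)$ be a bounded function of a probability measure $\nu$ on $\mathsf X^b$. Suppose that it is a Lipschitz function of finitely many moments $\nu(g_j)$, with each $g_j$ bounded and measurable. There are bounded statistics $Z_n$, with mean zero under every stationary chain with target in $\mathcal P$, such that*
$$\sup_{\mathcal C_b}\ n\,\mathbb E\big(Z_n-C(\nu_K)\bar h_n\big)^2\to0.$$

*Proof.* Choose $\delta>0$ such that $P(\{x\})\ge2\delta$ for all $x\in F$ throughout $\mathcal C_b$. For $\gamma\in\mathsf X^\ell$, let $\nu_\gamma$ be the empirical law of its $\ell$ cyclic blocks of length $b$. Put
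$$G_\ell(\gamma):=C(\nu_\gamma)\,1\{N_x(\gamma)\ge\delta\ell\text{ for all }x\in F\}.$$
Set $Z_1=Z_2=0$. For $n\ge3$, let $m:=\lfloor n^{1/4}\rfloor$, use $G_\ell$ in (1), and define
$$Z_n:=\frac1m\sum_{\ell=m+1}^{2m}Z_{n,\ell},\qquad\hat c_n:=\frac1m\sum_{\ell=m+1}^{2m}1_{D_\ell}\frac{\ell\,G_\ell(\gamma)}{N_{X_\tau}(\gamma)}.$$
Proposition 7 gives $\mathbb EZ_n=0$. Each summand of $\hat c_n$ is bounded by $\|C\|_\infty/\delta$. The sum in (1) omits at most $2m$ nonzero terms of $n\bar h_n$. Therefore
$$|Z_n-\hat c_n\bar h_n|=O(m/n)=o(n^{-1/2}).\tag{8}$$

All the estimates that follow are uniform over $\mathcal C_b$. By the spectral gap, the average of a fixed bounded function over $\ell$ consecutive blocks of length $b$ has mean squared error $O(1/\ell)$ about its stationary mean. The same holds for the chain started at $x\in F$, whose law is at most $1/(2\delta)$ times the stationary law. Passing to cyclic blocks changes at most $b-1$ terms. Chebyshev's inequality for the average of $1_F$ also gives $\mathbb P(\tau>n-2m)\to0$.

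Condition on $\tau=t\le n-2m$ and $X_\tau=x$. The preceding bounds show that, uniformly for $m<\ell\le2m$,
$$\frac{\ell\,G_\ell(\gamma)}{N_x(\gamma)}-\frac{C(\nu_K)}{P(\{x\})}\to0$$
in probability, and hence in $L^1$ by boundedness. They also show that $m^{-1}\sum_\ell1\{X_{\tau+\ell}=x\}-P(\{x\})\to0$ in $L^1$. Thus $\hat c_n-C(\nu_K)\to0$ in $L^1$ unconditionally, and in $L^4$ by boundedness.

Finally, for $t_1\le t_2\le t_3\le t_4$, reversibility and $P(h)=0$ give
$$\Big|\mathbb E\prod_{j=1}^4h(X_{t_j})\Big|\le\|h\|_\infty^4(1-1/b)^{\max(t_2-t_1,\,t_4-t_3)}.$$
Summing yields $\mathbb E\bar h_n^4=O(n^{-2})$. By Cauchy–Schwarz, $n\mathbb E[(\hat c_n-C(\nu_K))^2\bar h_n^2]\to0$. Together with (8), this proves the lemma. ∎

We now prove part 2. If $H=\{0\}$, use $\bar\varphi_n$. Otherwise, choose finite sets $F_b$ increasing to $\mathsf A$, and let $H_b$ consist of the members of $H$ that vanish off $F_b$. Their union is dense in $H$. To see this, restrict $h\in H$ to $F_b$ and restore its zero regional means at one fixed atom in each region that has atoms. The corrections tend to zero.

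Let $\varphi^{(b)}$ be $\varphi$ truncated to $[-b,b]$. For a law $\nu$ on $\mathsf X^b$, let $h_b[\nu]$ minimise
$$\frac1b\operatorname{Var}_\nu\Big(\sum_{t=1}^b(\varphi^{(b)}+h)(x_t)\Big)+\frac1b\sum_iP_i(h^2)\qquad\text{over }h\in H_b.\tag{9}$$
In a basis of $H_b$, its coordinates solve a linear system whose matrix is a fixed positive definite matrix plus a covariance matrix. They are therefore bounded Lipschitz functions of finitely many bounded moments of $\nu$.

Write $h_b:=h_b[\nu_K]$. Apply Lemma 15 to each coordinate and sum. We obtain bounded statistics $Z_n^{(b)}$, of mean zero under every stationary chain with target in $\mathcal P$, and integers $n_2<n_3<\cdots$ such that
$$\sup_{\mathcal C_b}\ n\,\mathbb E\Big(Z_n^{(b)}-\frac1n\sum_th_b(X_t)\Big)^2\le\frac1b\qquad\text{for }n\ge n_b.\tag{10}$$
Let $b(n):=\max\{b:n_b\le n\}$, and define the unbiased estimator
$$\hat\mu_n:=\bar\varphi_n+Z_n^{(b(n))},$$
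omitting the second term when $n<n_2$.

Fix $(P,K)$, which belongs to $\mathcal C_b$ for all large $b$. Put $Q_b(\psi):=b\operatorname{Var}(\bar\psi_b)$. The operator of this quadratic form is $I+2\sum_{j=1}^{b-1}(1-j/b)K^j$, which tends to $M$ in norm. Since $M$ is bounded below, $Q_b(\psi)/\sigma_K^2(\psi)\to1$ uniformly over nonconstant $\psi$.

For any fixed $h\in\bigcup_bH_b$, minimality in (9) gives
$$\limsup_b Q_b(\varphi^{(b)}+h_b)\le\sigma_K^2(\varphi+h).$$
The seminorm $\sigma_K$ is continuous on $L^2$, and $\varphi^{(b)}\to\varphi$. By density,
$$\sigma_K^2(\varphi+h_b)\to\min_{h\in H}\sigma_K^2(\varphi+h).$$
Thus $Q_n(\varphi+h_{b(n)})$ has the same limit. By (10), so does $n\operatorname{Var}(\hat\mu_n)$. ∎

### A.3 Proofs for Section 4

Throughout, $g:=\Pi f-P(f)\ne0$. If $E$ is conditional expectation given a finite partition into sets of positive mass, then $K=(1-\lambda)P+\lambda E$ lies in $\mathcal K_\lambda(P)$, and
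$$\sigma_K^2(\psi)=\|\psi_0\|^2+\frac{2\lambda}{1-\lambda}\|E\psi_0\|^2.\tag{11}$$

#### A.3.1 Proof of Corollary 9

For purely atomic targets we have $f+H=\Phi$, so part 2 of Theorem 8 supplies the estimator.

Conversely, suppose that such an estimator exists and that $P(\mathsf A)<1$. Take $\varphi$ from part 1 of Theorem 8. At $K=P$, the unique minimiser of $\sigma_K^2$ over $\Phi$ is $\Pi f$. Hence $\Pi f\in\varphi+H$, and so $\varphi+H=\Pi f+H$.

Choose two disjoint subsets of some $\mathsf X_i\setminus\mathsf A$ with equal positive mass, and let $e$ be the difference of their indicators. Put $z:=g+e$. For small $\epsilon>0$, the density $1+\epsilon z(x)z(y)$ defines a kernel $K\in\mathcal K(P)$ with
$$\sigma_K^2(\psi)=\|\psi_0\|^2+c\langle z,\psi\rangle^2,\qquad c=\frac{2\epsilon}{1-\epsilon\|z\|^2}>0.$$
Both $g$ and $z$ are orthogonal to $H$, so the minimum over $\Pi f+H$ is attained at $\Pi f$. But $\Pi f+te\in\Phi$, and the derivative of $\sigma_K^2(\Pi f+te)$ at $t=0$ is $2c\|g\|^2\|e\|^2\ne0$. Therefore $V_K(\hat\mu)\ge\sigma_K^2(\Pi f)>\sigma_*^2(K)$, a contradiction. ∎

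#### A.3.2 Proof of Corollary 10

Theorem 8 gives $\varphi\in\Phi$ with $V_K(\hat\mu)\ge\sigma_K^2(\varphi)$ for every pair. The hypothesis forces $\varphi\ne f$. If $\varphi=a+bf$, applying $\Pi$ gives $b=1$ and $a=0$, because $\Pi f$ is not constant. So $\varphi$ is not in the span of $1$ and $f$.

By the Hahn–Banach theorem in $L^1(P)$, there is $v$ with $|v|\le1/2$, $P(v)=P(vf)=0$ and $P(v\varphi)\ne0$. Apply Fact 13 to the functions $1,f,\varphi$ and the weights $1/2\pm v$. We obtain a set $B$ with
$$P(B)=\tfrac12,\qquad P(f_01_B)=0,\qquad P(\varphi_01_B)\ne0.$$
Let $E$ be conditional expectation given $\{B,B^c\}$. Then $Ef_0=0$ and $c:=\|E\varphi_0\|^2>0$. By (11), $\sigma_K^2(f)=\operatorname{Var}_P(f)$ and $\sigma_K^2(\varphi)\ge c(1+\lambda)/(1-\lambda)$. ∎

#### A.3.3 Proof of Theorem 11

*Lower bound.* Take $\varphi$ from Theorem 8 and put $d:=\varphi-\Pi f$, so that $P_i(d)=0$ for every $i$. By Fact 13, partition each $\mathsf X_i$ into sets $\mathsf X_{i1},\dots,\mathsf X_{iR}$ with
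$$P_i(\mathsf X_{ij})=w_j,\qquad P_i(d\,1_{\mathsf X_{ij}})=0.$$
Define $e:=P_j(f)-P(f)$ on $\mathsf X_{ij}$. Then $\Pi e=0$ and $\|e\|=\|g\|$.

Let $E$ be conditional expectation given the cells $\mathsf X_{ij}\cup\mathsf X_{ji}$, for $i\le j$. We have $Ed=0$. Since $P(\mathsf X_{ij})=P(\mathsf X_{ji})$, we also have $Eg=Ee=(g+e)/2$. For $K=(1-\lambda)P+\lambda E$, equation (11) gives
$$V_K(\hat\mu)\ge\sigma_K^2(\varphi)=\|d\|^2+\frac{\|g\|^2}{1-\lambda}$$
and
$$\sigma_*^2(K)\le\sigma_K^2(\Pi f-\lambda e)=\big(1+\lambda^2+\lambda(1-\lambda)\big)\|g\|^2=(1+\lambda)\|g\|^2.$$
The ratio is at least $1/(1-\lambda^2)$.

*Upper bound.* This is the standard argument for the Kantorovich inequality. Put $\kappa:=(1+\lambda)/(1-\lambda)$. For $K\in\mathcal K_\lambda(P)$ the spectrum of $M$ lies in $[1,\kappa]$, so $M\le(1+\kappa)I-\kappa M^{-1}$.

Let $U:=\Pi M^{-1}\Pi$ act on the centred functions that are constant on each region. Fact 14 with $L=\ker\Pi$ gives $\sigma_*^2(K)=\langle g,U^{-1}g\rangle$. Since $1+\kappa-\kappa t\le(1+\kappa)^2/(4\kappa t)$ for $t>0$,
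$$\sigma_K^2(\Pi f)\le\big\langle g,((1+\kappa)I-\kappa U)g\big\rangle\le\frac{(1+\kappa)^2}{4\kappa}\langle g,U^{-1}g\rangle=\frac{\sigma_*^2(K)}{1-\lambda^2}.\qquad∎$$
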